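# How Many Modules Does Shrinkage Need? A Sharp Law for Few-Shot Regression with Isotropic Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Modular meta-learning gives each group of parameters its own prior variance. We determine how much can be gained by using more groups in $N$-shot linear regression with isotropic Gaussian inputs and independent Gaussian task parameters. Consider all such problems whose Bayes loss is at most $L$ times the noise variance, where $L\to\infty$ and $L=o(N)$. For $M\ge3$, the worst-case ratio between the loss of the best $M$-module prior and the Bayes loss is $(1+o(1))\,x\coth x$, with $x=\log L/(2M-4)$. If the modular learner receives four extra examples, the same law holds with $N$ in place of $L$ and no restriction on the Bayes loss. Logarithmically many well-chosen modules are therefore necessary and sufficient for a constant ratio, whatever the number of parameters. The lower bound also covers gradient descent with per-module learning rates.

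## 1 Introduction

A meta-learner must decide how far each parameter may move when a new task arrives. Chen et al. [1] partition the parameters into modules and learn one shrinkage parameter per module. They prove consistency in a scalar Gaussian example. In their experiments, one module per parameter outperforms a single module, both for shrinkage and for MAML [2]. This leaves open what happens between the two extremes.

We answer this question for few-shot linear regression with isotropic Gaussian inputs. The answer is governed by
$$\psi(x)=x\coth x .$$
Suppose the Bayes loss is at most $L$ in units of the noise variance, with $L\to\infty$ and $L=o(N)$. Then no algorithm improves on the best prior with $M\ge3$ modules by more than a factor $(1+o(1))\psi(\log L/(2M-4))$. We construct a task distribution on which per-parameter shrinkage attains this factor.

The logarithm does not appear when every parameter is observed directly and equally often, as in the example of [1]. In that case two modules already achieve a factor of two, by the classical keep-or-kill inequality [4]. Our lower bound instead uses slightly more task-specific parameters than examples. To handle this regime, we show that Sollich's learning curve formula [8] is accurate to within two examples for Gaussian inputs, whatever the prior variances.

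The closest earlier results approximate shrinkage weights by blocks in sequence models [5], or analyze ridge regression with a fixed number of given groups [6]. Appendix A discusses these and credits the tools we use.

## 2 Hierarchical Bayes formulation of few-shot regression

A task has parameters $\theta\sim\mathcal N(\phi_{\rm True},\operatorname{diag}v)$, where $v\in[0,\infty)^D$ and $D$ is arbitrary. Its training data are
$$y=X\theta+\xi,$$
where $X\in\mathbb R^{N\times D}$ and $\xi\in\mathbb R^N$ have independent standard normal entries, independent of $\theta$. The loss of an estimate $\hat\theta$ is its mean squared error on a fresh example, $1+\mathbb E\|\hat\theta-\theta\|^2$. We write $\ell^*(N;v)$ for the loss of the posterior mean. No meta-learner does better, however many other tasks it has seen.

Given a partition of the coordinates into modules, shrinkage [1] returns the MAP estimate under a prior with mean $\phi$ and variance $\sigma_m^2$ on module $m$. Our lower bound applies to a wider class.

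**Definition.** An *$M$-module learner* consists of a partition into at most $M$ modules and an estimate $\hat\theta=G(X)y+b(X)$, such that $G(XP)=P^\top G(X)$ for every permutation matrix $P$ that preserves each module. We write $\ell_M(N;v)$ for the smallest loss of such a learner, over all partitions.

The class contains the MAP estimate. It also contains any fixed number of gradient steps with per-module learning rates, from any initialization and with or without shrinkage. It therefore covers MAML, its modular variant in [1], and Reptile [3], when they adapt by plain gradient descent. Updates that are nonlinear in $y$, such as Adam, are not included.

For a partition, let $\bar v$ be the vector obtained by averaging $v$ within each module.

**Proposition 1** (Modules average the variances)**.** *For a fixed partition, the smallest loss in this class is $\ell^*(N;\bar v)$. It is attained by shrinkage with $\phi=\phi_{\rm True}$ and $\sigma_m^2$ equal to the mean variance in module $m$. Hence $\ell_M(N;v)=\min\ell^*(N;\bar v)$, where the minimum is over partitions into at most $M$ modules.*

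*Proof of Proposition 1.* The loss equals
$$1+\sum_jv_j\,\mathbb E\|(GX-I)_{\cdot j}\|^2+\mathbb E\|G\|_F^2+\mathbb E\|b+(GX-I)\phi_{\rm True}\|^2 .$$
Since $XP$ and $X$ have the same law, the coefficient of $v_j$ is constant on each module. We may therefore replace $v$ by $\bar v$. The first three terms then give the loss of $Gy$ under the prior $\mathcal N(0,\operatorname{diag}\bar v)$, which is at least $\ell^*(N;\bar v)$. The stated MAP estimate attains this value and makes the last term vanish. □

The expected validation objective of [1] is a decreasing affine function of the loss. At the true center it is thus maximized by the module averages, even when the variances within a module differ. What remains is the cost of the partition itself.

## 3 Grouping strategy

For $n>0$, let $\lambda_n(v)$ be the unique positive solution of
$$d_v(\lambda)+\frac1\lambda=n,\qquad d_v(\lambda):=\sum_j\frac{v_j}{v_j+\lambda},\tag{1}$$
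and set $\Lambda_n(v)=n\lambda_n(v)$. This is the usual self-consistent approximation to the Bayes loss [8]. The left side of (1) is strictly decreasing in $\lambda$.

**Proposition 2** (Learning curve)**.** *For every $v$,*
$$\ell^*(N;v)\ge\Lambda_{N+1}(v)\quad(N\ge0),\qquad \ell^*(N;v)\le\Lambda_{N-2}(v)\quad(N\ge3).$$

The proof is in Appendix B. Together with Proposition 1, it reduces the choice of modules to a scalar quantization problem. We reserve one module for the smallest variances and one for the largest, and group the rest along a randomly shifted, nearly geometric grid. Appendix C shows that this gives the following guarantees. All logarithms are natural.

**Proposition 3** (Upper bounds)**.** *Let $v$ be arbitrary, $N\ge1$, $M\ge3$ and $\varepsilon\in(0,1]$.*

1. *If $\ell^*(N;v)\le L\le\varepsilon N/12$, then*
$$\frac{\ell_M(N;v)}{\ell^*(N;v)}\le(1+\varepsilon)\,\psi\!\left(\frac{\log L+70\varepsilon^{-3}}{2M-4}\right).$$

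2. *With no condition on the Bayes loss,*
$$\frac{\ell_M(N+4;v)}{\ell^*(N;v)}\le(1+\varepsilon)\,\frac{N+2}{N+1}\,\psi\!\left(\frac{\log(N+1)+70\varepsilon^{-3}}{2M-4}\right).$$

3. *If $\rho>1$ and $M\ge2+\frac1{\rho-1}\log\frac{4\rho(N+1)}{\rho-1}$, then*
$$\frac{\ell_M(N+4;v)}{\ell^*(N;v)}\le\rho\,\frac{N+2}{N+1}.$$

The third bound is the useful one at moderate $N$. For example, eleven well-chosen modules and 1004 examples always come within a factor 2.002 of the Bayes loss with 1000 examples, in any dimension.

## 4 A worst-case task distribution

The hard instance has variances in arithmetic progression. Each dyadic range of variances then contributes about equally to the total prior precision, while one module can exploit only a bounded number of these ranges.

**Example** (Linearly spaced variances)**.** Let $N\ge L$ with $L$ large, and put
$$\nu=\frac NL,\qquad A=\lceil\nu\log L\rceil,\qquad \alpha=\frac{A+3+\nu}{\log(N/(6A))},\qquad c=\frac1{\nu\alpha}.$$
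The model has three kinds of coordinates:

- $N+A$ *main* coordinates, with variances $cj$ for the integers $4A<j\le N+5A$;
- $D_0$ task-independent coordinates, with variance zero;
- one coordinate with variance $W$.

The numbers $D_0$ and $W$ are large and are specified in Appendix D. The last two kinds serve only to use up two modules.

**Proposition 4** (Lower bound)**.** *For all sufficiently large $L$, all $N\ge L$ and all $M\ge3$, the example satisfies $\ell^*(N;v)\le L$ and*
$$\ell_M(N;v)\ge\ell_M(N+4;v)\ge(1-o(1))\,\psi\!\left(\frac{\log L}{2M-4}\right)L .$$
*The $o(1)$ term tends to zero as $L\to\infty$, uniformly in $N$ and $M$.*

**Corollary 1.** *The following hold uniformly in $M\ge3$, with suprema over all dimensions and variance vectors. As $L\to\infty$ and $N/L\to\infty$,*
$$\sup_{v:\ \ell^*(N;v)\le L}\frac{\ell_M(N;v)}{\ell^*(N;v)}=(1+o(1))\,\psi\!\left(\frac{\log L}{2M-4}\right).\tag{2}$$
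*As $N\to\infty$,*
$$\sup_v\frac{\ell_M(N+4;v)}{\ell^*(N;v)}=(1+o(1))\,\psi\!\left(\frac{\log N}{2M-4}\right).\tag{3}$$

*Proof of Corollary 1.* The function $\psi$ is increasing and satisfies
$$\max(1,x)\le\psi(x)\le\sqrt{1+x^2},\qquad\psi(tx)\le t\psi(x)\quad(t\ge1).\tag{4}$$
In particular, multiplying its argument by $1+o(1)$ multiplies its value by $1+o(1)$, uniformly in the argument.

For the upper bound in (2), use Proposition 3(1) with $\varepsilon=\max\{(\log L)^{-1/4},12L/N\}$. For (3), use Proposition 3(2) with $\varepsilon=(\log N)^{-1/4}$. Proposition 4 gives both lower bounds, with $L=N$ for (3). □

For fixed $M$, the ratio (2) is asymptotic to $\log L/(2M-4)$. For a fixed target ratio $\rho>1$, the number of modules needed in this regime is
$$(1+o(1))\,\frac{\log L}{2\psi^{-1}(\rho)} .$$
The denominator is asymptotic to $\sqrt{12(\rho-1)}$ as $\rho\downarrow1$.

## 5 Conclusions

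In few-shot regression with isotropic Gaussian inputs, no fixed number of modules keeps shrinkage within a constant factor of the Bayes loss. Per-module learning rates do not remove this obstruction. Logarithmically many modules do, provided that the Bayes loss is $o(N)$ or four extra examples are available, and Corollary 1 gives the sharp asymptotic tradeoff.

Our upper bounds choose the partition using the true variances. They do not cover a partition prescribed by an architecture, and they do not bound the number of tasks needed to learn a good one. Correlated inputs, and equal sample sizes with unrestricted Bayes loss, are also not treated here.

## References

[1] Y. Chen, A. L. Friesen, F. Behbahani, D. Budden, M. W. Hoffman, A. Doucet, and N. de Freitas. Modular meta-learning with shrinkage. In *NeurIPS Workshop on Meta-Learning*, 2019. Extended version: arXiv:1909.05557.

[2] C. Finn, P. Abbeel, and S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. In *ICML*, 2017.

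[3] A. Nichol, J. Achiam, and J. Schulman. On first-order meta-learning algorithms. arXiv:1803.02999, 2018.

[4] D. L. Donoho and I. M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 1994.

[5] L. Cavalier and A. B. Tsybakov. Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. *Mathematical Methods of Statistics*, 2001.

[6] N. Ignatiadis and P. Lolas. σ-Ridge: group regularized ridge regression via empirical Bayes noise level cross-validation. arXiv:2010.15817, 2020.

[7] D. Wu and J. Xu. On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. In *NeurIPS*, 2020.

[8] P. Sollich and A. Halees. Learning curves for Gaussian process regression: approximations and bounds. *Neural Computation*, 2002.

[9] M. Dereziński, F. Liang, Z. Liao, and M. W. Mahoney. Precise expressions for random projections: low-rank approximation and randomized Newton. arXiv:2006.10653, 2020.

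[10] C. Cheng and A. Montanari. Dimension free ridge regression. *Annals of Statistics*, 2024.

[11] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2006.

[12] M. Dereziński, R. Khanna, and M. W. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. In *NeurIPS*, 2020.

[13] M. Dereziński, M. K. Warmuth, and D. Hsu. Correcting the bias in least squares regression with volume-rescaled sampling. In *AISTATS*, 2019.

[14] J. N. Darroch. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 1964.

[15] W. R. Bennett. Spectra of quantized signals. *Bell System Technical Journal*, 1948.

[16] P. S. Dhillon, D. P. Foster, S. M. Kakade, and L. H. Ungar. A risk comparison of ordinary least squares vs ridge regression. *JMLR*, 2013.

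[17] J. Kim, H. Fu, P. Bartlett, J. D. Lee, and J. Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440, 2026.

## A Related work

In Gaussian sequence models, keeping or discarding each coordinate loses at most a factor of two against ideal linear shrinkage [4]. Weakly geometric blocks approximate monotone shrinkage weights [5]. Those blocks are fixed before the signal is known, whereas our lower bound holds even for a partition chosen with full knowledge of the prior.

For random designs, Ignatiadis and Lolas [6] compute the limiting risk of group ridge regression with a fixed number of given groups. Wu and Xu [7] study optimal weighted penalties. Both work in proportional asymptotics. Comparisons between principal component regression and ridge or other spectral filters [16, 17] concern estimators that do not distinguish coordinates. We are not aware of an earlier determination of the worst-case cost of $M$ groups.

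Formula (1) appears in the theory of Gaussian process learning curves [8]. The rigorous finite-sample versions in [9, 10] give multiplicative error bounds under spectral conditions, for more general input distributions. For instance, [9] requires the stable rank to exceed the sample size by a fixed factor. A supremum over all priors needs a bound free of such conditions.

Several ingredients of our proofs are borrowed. The ratio $V_n$ below is the error of volume sampling [11], which is related to effective dimension through determinantal sampling and Newton's inequalities in [12]. The fact that determinant weighting adds two Wishart degrees of freedom is used in [13]. The second inequality of Lemma 2 is a form of Darroch's theorem on the mode [14]. Quantizing uniformly after a change of variable is companding [15].

## B The Gaussian learning curve

We first treat noiseless observations. Let $\theta\sim\mathcal N(0,S)$, where $S$ has rank $p$ and nonzero eigenvalues $s_1,\dots,s_p$. For a matrix $Z$, put
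$$\operatorname{err}(Z)=\operatorname{tr}\operatorname{Cov}(\theta\mid Z\theta).$$
This depends only on the row space of $Z$ and cannot increase when that space grows. Let $E_N(S)$ be its expectation when $Z$ has $N$ independent standard normal rows.

Write $e_n$ for the elementary symmetric polynomials of the eigenvalues, with $e_{-1}=0$, and $e_n^{(i)}$ for those omitting $s_i$. Define
$$V_n(S)=(n+1)\,e_{n+1}/e_n .$$
We use the consequence $e_n^2\ge e_{n-1}e_{n+1}$ of Newton's inequalities, and the identities
$$e_n=e_n^{(i)}+s_ie_{n-1}^{(i)},\qquad\sum_is_ie_n^{(i)}=(n+1)e_{n+1}.$$
If $f_n$ omits both $s_i$ and $s_j$, then
$$s_ie_n^{(i)}-s_je_n^{(j)}=(s_i-s_j)f_n,$$
$$e_{n+1}^{(j)}e_n^{(i)}-e_{n+1}^{(i)}e_n^{(j)}=(s_i-s_j)(f_n^2-f_{n-1}f_{n+1}).$$
Hence, for $0\le n\le p-1$,
$$s_i\ge s_j\quad\Longrightarrow\quad s_ie_n^{(i)}\ge s_je_n^{(j)}\quad\text{and}\quad\frac{e_{n+1}^{(i)}}{e_n^{(i)}}\le\frac{e_{n+1}^{(j)}}{e_n^{(j)}}.\tag{5}$$

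**Lemma 1.** *If $p\ge N+1$, then $E_N(S)\ge V_N(S)$. If also $N\ge3$, then $E_N(S)\le V_{N-2}(S)$.*

*Proof of Lemma 1.* For the lower bound, one observation $z^\top\theta$ changes the covariance to
$$S'=S-\frac{Szz^\top S}{z^\top Sz},$$
which has rank $p-1$ almost surely. In an eigenbasis of $S$, the vector $z$ is still standard normal, and the matrix determinant lemma gives
$$\det(I+tS')=\frac{\sum_iz_i^2s_i\prod_{j\ne i}(1+ts_j)}{\sum_iz_i^2s_i}.$$
Fix $0\le n\le p-2$, and put $\beta_i=s_ie_n^{(i)}$ and $\gamma_i=e_{n+1}^{(i)}/e_n^{(i)}$. Comparing coefficients of $t$ yields
$$\mathbb EV_n(S')=(n+1)\sum_i\beta_i\gamma_ic_i,\qquad c_i=\mathbb E\frac{z_i^2}{Q},\qquad Q=\sum_j\beta_jz_j^2 .$$

Let $Q'$ be $Q$ with $z_i$ and $z_j$ exchanged. Then
$$c_i-c_j=\frac12\,\mathbb E\left[(z_i^2-z_j^2)\left(\frac1Q-\frac1{Q'}\right)\right]=-\frac{\beta_i-\beta_j}2\,\mathbb E\frac{(z_i^2-z_j^2)^2}{QQ'} .$$
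By (5), both $c_i$ and $\gamma_i$ are therefore ordered oppositely to $s_i$. Also $\sum_i\beta_ic_i=1$. Chebyshev's sum inequality with weights $\beta_i$ gives
$$\mathbb EV_n(S')\ge(n+1)\frac{\sum_i\beta_i\gamma_i}{\sum_i\beta_i}=V_{n+1}(S).$$
Let $S_i$ be the covariance after $i$ observations. Since $V_0$ is the trace,
$$E_N(S)=\mathbb EV_0(S_N)\ge\mathbb EV_1(S_{N-1})\ge\dots\ge V_N(S).$$

For the upper bound, take $S=\operatorname{diag}(s_1,\dots,s_p)$ and let $Z$ have $n=N-2$ standard normal rows. By Cauchy–Binet,
$$\det(ZSZ^\top)=\sum_{|J|=n}\det(Z_J)^2\prod_{j\in J}s_j,\tag{6}$$
which has expectation $n!\,e_n$. Appending a row $z$ multiplies this determinant by $z^\top\operatorname{Cov}(\theta\mid Z\theta)z$. Thus
$$V_n(S)=\frac{\mathbb E[\det(ZSZ^\top)\operatorname{err}(Z)]}{\mathbb E\det(ZSZ^\top)} .$$
By (6), this is a convex combination, over $J$, of the means of $\operatorname{err}(Z)$ under the Gaussian law reweighted by $\det(Z_J)^2$.

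Under that law, $Z_J^\top Z_J$ is Wishart with $n+2$ degrees of freedom, as one reads from the Wishart density. The matrix $Z_J^{-1}Z$ has the identity in columns $J$. Given $Z_J$, its other columns are independent $\mathcal N(0,(Z_J^\top Z_J)^{-1})$. It therefore has the same law as $(Y_J^\top Y_J)^{-1}Y_J^\top Y$, where $Y$ has $n+2$ standard normal rows. The row space of this last matrix lies in that of $Y$. Each mean in the convex combination is thus at least $E_{n+2}(S)$. □

**Lemma 2.** *Let $1\le n\le p-1$, and let $\mu>0$ solve $\sum_is_i/(s_i+\mu)=n$. Then $V_n(S)\le n\mu\le V_{n-1}(S)$.*

*Proof of Lemma 2.* Put
$$\gamma_i=\frac{e_n^{(i)}}{e_{n-1}^{(i)}},\qquad\pi_i=\frac{s_ie_{n-1}^{(i)}}{e_n}=\frac{s_i}{s_i+\gamma_i},\qquad\bar\pi_i=\frac{s_i}{s_i+\mu}.$$
Both $\pi$ and $\bar\pi$ sum to $n$. Newton's inequality gives
$$\gamma_i\le\frac{e_n^{(i)}+s_ie_{n-1}^{(i)}}{e_{n-1}^{(i)}+s_ie_{n-2}^{(i)}}=\frac{e_n}{e_{n-1}} .$$
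Hence $\sum_is_i/(s_i+e_n/e_{n-1})\le n$, so $\mu\le e_n/e_{n-1}$. This is the second inequality.

For the first, $\pi_i-\bar\pi_i$ has the sign of $\mu-\gamma_i$. By (5), there is a threshold $\tau$ with $(s_i-\tau)(\pi_i-\bar\pi_i)\ge0$ for all $i$. Summing gives $\sum_is_i\pi_i\ge\sum_is_i\bar\pi_i$. Consequently
$$V_n(S)=\sum_is_i(1-\pi_i)\le\sum_is_i(1-\bar\pi_i)=n\mu.\qquad\square$$

*Proof of Proposition 2.* We represent the noise by $t$ extra coordinates of variance $1/t$. Let $S^{(t)}=\operatorname{diag}(v,1/t,\dots,1/t)$. For an $(N+1)\times(N+1)$ covariance matrix $C$, let $\operatorname{sc}(C)$ be the Gaussian conditional variance of the last coordinate given the others. With independent standard normal matrices $X\in\mathbb R^{(N+1)\times D}$ and $Y\in\mathbb R^{(N+1)\times t}$,
$$E_N(S^{(t)})=\mathbb E\operatorname{sc}\big(X\operatorname{diag}(v)X^\top+YY^\top/t\big),$$
$$\ell^*(N;v)=\mathbb E\operatorname{sc}\big(X\operatorname{diag}(v)X^\top+I\big).$$

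As $t\to\infty$, $YY^\top/t\to I$ in probability. The function $\operatorname{sc}$ is continuous at positive definite matrices. It is at most the last diagonal entry, which is bounded in $L^2$ here. Hence $E_N(S^{(t)})\to\ell^*(N;v)$.

For $S^{(t)}$, the equation of Lemma 2 reads $d_v(\mu)+1/(\mu+1/t)=n$, and its solution converges to $\lambda_n(v)$. Apply Lemmas 1 and 2 with $n=N+1$ and with $n=N-2$, and let $t\to\infty$. □

## C Derivation of the upper bounds

The function $\psi$ enters both the upper and lower bounds through the identity
$$\int_0^1 2q\,\min\left\{1,\frac{\operatorname{artanh}q}{x}\right\}dq=\frac1{\psi(x)}\qquad(x>0).\tag{7}$$
To check it, split the integral at $q=\tanh x$ and use the antiderivative $(q^2-1)\operatorname{artanh}q+q$ of $2q\operatorname{artanh}q$.

**Lemma 3** (Quantization)**.** *Let $x>0$, and suppose that either*

- *(i) $\rho=1+2x$ and $K=0$, or*
- *(ii) $\rho=(1+\varepsilon)\psi(x)$ and $K=32\varepsilon^{-3}$, with $\varepsilon\in(0,1]$.*

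*Let $n,n'>0$, $\lambda=\lambda_n(v)$ and $\delta=1-1/\rho$. Suppose that $\omega$ and an integer $k\ge1$ satisfy*
$$0<\omega\le n'-n+\frac\delta\lambda,\qquad 2kx\ge\log\frac{4n}{\delta\omega}+2K .$$
*Then some partition into at most $k+2$ modules has $\lambda_{n'}(\bar v)\le\rho\lambda$.*

*Proof of Lemma 3.* For $s\ge0$ and $\kappa>0$,
$$\frac s{s+\kappa}=\min_{u\in\mathbb R}\left\{(1-u)^2+\frac{u^2s}\kappa\right\},\quad\text{attained at }u=\frac\kappa{s+\kappa}.\tag{8}$$
Put $r_j=v_j/\lambda$ and $a_j=\rho/(r_j+\rho)\in(0,1]$. We assign a level $u_j$ to each coordinate and group coordinates with equal levels. Since the expression in braces is affine in $s$,
$$d_{\bar v}(\rho\lambda)\le\sum_jC_j(u_j),\tag{9}$$
where
$$C_j(u)=(1-u)^2+\frac{u^2r_j}\rho=1-a_j\left[1-\left(\frac u{a_j}-1\right)^2\right].$$
We first choose random levels, without limiting their number, such that
$$\mathbb EC_j(u_j)\le\frac{r_j}{1+r_j}\quad\text{for all }j.\tag{10}$$

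**Small variances.** If $r_j\le\rho-1$, take $u_j=1$. Then $C_j(1)=r_j/\rho$, and (10) holds.

**The remaining variances.** Let $g(u)=\log u+Ku$, let $U$ be uniform on $[0,2x)$, and form the grid
$$\mathcal G=\{u\in(0,2]:g(u)\in U+2x\mathbb Z\}.$$
If $r_j>\rho-1$, let $u_j$ be a point of $\mathcal G\cup\{0\}$ nearest to $a_j$. Put $T_j=1-(u_j/a_j-1)^2\in[0,1]$. Then (10) is equivalent to
$$\mathbb ET_j\ge\frac{r_j+\rho}{\rho(1+r_j)} .\tag{11}$$
The right side decreases in $r_j$, so it is at most
$$\frac{2\rho-1}{\rho^2}=\left(1+\frac{(\rho-1)^2}{2\rho-1}\right)^{-1}.\tag{12}$$

For $q\in(0,1)$, we have $T_j\ge1-q^2$ exactly when $\mathcal G$ meets $[a_j(1-q),a_j(1+q)]$. This interval lies in $(0,2]$, and its image under $g$ has length $2\operatorname{artanh}q+2Ka_jq$. Therefore
$$\mathbb ET_j=\int_0^12q\,\min\left\{1,\frac{\operatorname{artanh}q+Ka_jq}{x}\right\}dq\ge\frac1{\psi(x)},\tag{13}$$
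where the inequality follows from (7).

In case (i),
$$\psi(x)\le\sqrt{1+x^2}\le1+\frac{4x^2}{1+4x}=1+\frac{(\rho-1)^2}{2\rho-1},$$
so (12) and (13) give (11).

In case (ii), suppose first that $r_j\ge\rho/\varepsilon$. The right side of (11) is then at most $(1+\varepsilon)/\rho=1/\psi(x)$, and (13) suffices.

Otherwise $a_j\ge\varepsilon/2$. In the integral (13), drop $\operatorname{artanh}q$ and use $\min(1,t)\ge1/(1+1/t)$. Under the density $2q$, the mean of $1/q$ is $2$, so Jensen's inequality gives
$$\mathbb ET_j\ge\frac1{1+2x/(Ka_j)}\ge\frac1{1+x\varepsilon^2/8}.$$
Since $\delta\ge\varepsilon/2$ and $\rho\ge x$,
$$\frac{(\rho-1)^2}{2\rho-1}\ge\frac{\rho\delta^2}2\ge\frac{x\varepsilon^2}8 .$$
With (12), this proves (11) in the remaining case.

**Limiting the number of levels.** By (10), some value of $U$ gives $\sum_jC_j(u_j)\le d_v(\lambda)$. Fix it, and put $u_{\min}=\delta\omega/(2n)$. Among coordinates with $r_j>\rho-1$, replace every level that is at most $u_{\min}$ by zero.

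Each replacement increases $C_j$ by at most $2u_{\min}$. Each of these coordinates contributes more than $\delta$ to $d_v(\lambda)<n$, so there are at most $n/\delta$ of them. The total increase is at most $\omega$.

The interval $(u_{\min},2]$ is either empty or has a half-open image under $g$ of length at most $\log(2/u_{\min})+2K\le2kx$. It therefore contains at most $k$ grid points. Together with the levels $0$ and $1$, we have at most $k+2$ modules. Finally, (1) and (9) give
$$d_{\bar v}(\rho\lambda)+\frac1{\rho\lambda}\le n+\omega-\frac\delta\lambda\le n',$$
so $\lambda_{n'}(\bar v)\le\rho\lambda$. □

*Proof of Proposition 3.* Take $n=N+1$ and $k=M-2$. Whenever Lemma 3 applies with a positive integer $n'$, Propositions 1 and 2 give
$$\ell_M(n'+2;v)\le\Lambda_{n'}(\bar v)\le\rho\,\frac{n'}n\,\Lambda_n(v)\le\rho\,\frac{n'}n\,\ell^*(N;v).$$

For parts 1 and 2, use case (ii) with $x$ equal to the argument of $\psi$ in the statement. Then $\delta\ge\varepsilon/2$ and $2K=64\varepsilon^{-3}$.

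In part 1, take $n'=N-2$ and $\omega=\varepsilon n/(4L)\ge3$. Here $N\ge12$ because $L\ge1$. Proposition 2 gives $1/\lambda\ge n/L$, so $n'-n+\delta/\lambda\ge2\omega-3\ge\omega$. Moreover,
$$\log\frac{4n}{\delta\omega}\le\log\frac{32L}{\varepsilon^2}\le\log L+6\varepsilon^{-3}.$$

In part 2, take $n'=N+2$ and $\omega=1$. Then $\log(4n/\delta)\le\log n+6\varepsilon^{-3}$.

In part 3, use case (i) with $x=(\rho-1)/2$, $n'=N+2$ and $\omega=1$. The condition on $k$ in Lemma 3 is exactly the stated condition on $M$. □

## D Analysis of the worst-case example

*Proof of Proposition 4.* Put $k=M-2$ and
$$H=\log\frac{N+5A}{4A},\qquad H'=\log\frac N{6A},\qquad x=\frac H{2k},\qquad\beta=\frac{(A-6)\psi(x)}H,\qquad\kappa=c\beta .$$
As $L\to\infty$, uniformly in $N\ge L$, we have $A\to\infty$, $\nu/A\to0$ and $H,H'=(1+o(1))\log L$. For large $L$ we thus have $\alpha\le A$. We also have $0<\beta\le A$, because $\psi(x)\le1+H/2\le H$.

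Let $V_{\rm main}$ be the sum of the main variances. Choose
$$D_0\ge M\max\{2(N+5),\,V_{\rm main}/\kappa\},\qquad W\ge2(N+A)\kappa D,$$
where $D=N+A+1+D_0$ is the total dimension.

**The Bayes loss.** Comparison with an integral gives
$$\sum_{j=4A+1}^{N+5A}\frac1{j+\alpha}\ge\log\frac{N+5A+1+\alpha}{4A+1+\alpha}\ge H' .$$
At $\lambda=c\alpha=1/\nu$, it follows that
$$d_v(\lambda)+\frac1\lambda\le1+(N+A)-\alpha H'+\nu=N-2 .$$
Hence $\lambda_{N-2}(v)\le1/\nu$, and Proposition 2 gives $\ell^*(N;v)\le N/\nu=L$.

**The modular loss.** Fix any partition into at most $M$ modules. We claim that
$$d_{\bar v}(\kappa)\ge N+5.\tag{14}$$
Give a module with mean variance $s$ the level $u=\kappa/(s+\kappa)$. The module $B_\infty$ containing the coordinate of variance $W$ has level at most $1/(2(N+A))$. Some module $B_0$ contains at least $D_0/M$ coordinates of variance zero.

If $B_0=B_\infty$, this module alone contributes at least $D_0/(2M)\ge N+5$ to $d_{\bar v}(\kappa)$, proving (14). Assume from now on that they differ. Then $B_0$ has mean variance at most $\kappa$, so its level is at least $1/2$.

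Let $u_j$ be the level of the main coordinate with variance $cj$. Apply (8) in each module, expand its mean variance as a sum over coordinates, and keep only the main coordinates. This gives
$$d_{\bar v}(\kappa)\ge\sum_{j=4A+1}^{N+5A}\left[(1-u_j)^2+\frac{u_j^2j}\beta\right]\ge N+A-\sum_{j=4A+1}^{N+5A}\left(2u_j-\frac{u_j^2j}\beta\right).\tag{15}$$
In the last sum, the coordinates in $B_\infty$ contribute at most $1$ in total. Those in $B_0$ contribute at most zero, since $u_jj/\beta\ge2$ for them.

The other modules have at most $k$ levels, which form a set $\mathcal U$. Define
$$F(t)=\max_{u\in\mathcal U\cup\{0\}}\left(2u-\frac{u^2t}\beta\right)=\frac\beta t\max_{u\in\mathcal U\cup\{0\}}\left[1-\left(\frac{ut}\beta-1\right)^2\right].$$
This function is nonnegative and nonincreasing. The remaining contribution to the last sum in (15) is therefore at most $\int_{4A}^{N+5A}F(t)\,dt$.

Under the measure $dt/t$, the range of integration has mass $H$. For $u>0$ and $q\in(0,1)$, the set $\{t:|ut/\beta-1|\le q\}$ has mass $2\operatorname{artanh}q$. Integrating over level sets, and using a union bound and (7), we obtain
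$$\int_{4A}^{N+5A}F(t)\,dt\le\beta\int_0^12q\,\min\{H,\,2k\operatorname{artanh}q\}\,dq=\frac{\beta H}{\psi(x)}=A-6 .$$
Thus (15) is at least $N+A-1-(A-6)=N+5$, which proves (14).

It follows that $\lambda_{N+5}(\bar v)\ge\kappa$ for every partition. Propositions 1 and 2 now give
$$\ell_M(N+4;v)\ge N\kappa=L\,\frac\beta\alpha=L\,\psi(x)\,\frac{H'}H\,\frac{A-6}{A+3+\nu}.$$
The last two factors tend to one, and (4) gives $\psi(x)=(1+o(1))\psi(\log L/(2M-4))$, uniformly in $N$ and $M$. Finally, $\ell_M$ is a minimum of Bayes losses by Proposition 1, so it is nonincreasing in the number of examples. □
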